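# On the Number of Support Vectors of Max-Margin Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical theorem states that the fraction of support vectors of a Gaussian support vector machine converges to twice the Bayes risk. It assumes that the kernel is fixed and that the regularization decays "sufficiently slowly", so it certifies no explicit choice of parameters. In this paper, we prove the law in dimension $p$ for every schedule $\lambda_n\to0$ with $\log(1/\lambda_n)=o(n^{1/p}\log n)$. At the order $n^{1/p}\log n$ the machine can interpolate noise, and we show in dimension one that the law then fails. We also allow the bandwidth to shrink, down to the spacing of the data when all labels have positive probability. Finally, we treat Max-Margin machines with any finite number of outputs, for which the support vectors are counted by the off-diagonal mass of an optimal coupling of the label distribution with itself.

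## 1 INTRODUCTION

The support vector machine (SVM) (Cortes and Vapnik, 1995) is named after the training examples that appear in its kernel expansion. Their number $N_n$ determines the cost of storing and evaluating the predictor. Steinwart (2003b) showed that, for the Gaussian kernel,

$$N_n/n\longrightarrow 2R^\star\quad\text{in probability},\tag{1}$$

where $R^\star$ is the Bayes risk. However, the upper bound in (1) is proved by fixing the regularization $\lambda$, letting $n\to\infty$, and only afterwards letting $\lambda\to0$. This yields a sequence $\lambda_n$ of unspecified slowness. It does not cover the default choice $\lambda_n\propto1/n$, nor the polynomially shrinking regularizations and bandwidths used to obtain learning rates (Steinwart and Scovel, 2007). Two questions arise:

(i) *For which regularizations and bandwidths does (1) hold?*

(ii) *In that range, what replaces twice the Bayes risk for multi-class and structured SVMs?*

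Our contributions are the following:

- For a fixed bandwidth in dimension $p$, we prove (1) whenever $\lambda_n\to0$ and $\log(1/\lambda_n)=o(n^{1/p}\log n)$. For polynomial schedules and bounded densities, only polylogarithmically many examples lie on the margin. In every dimension, the margin can hold a constant fraction of the sample once $\log(1/\lambda_n)$ reaches the order $n^{1/p}\log n$.
- We extend (1) to bandwidths $\sigma_n\gg n^{-1/(2p)}$. For bounded densities and everywhere noisy labels, we extend it to all $\sigma_n\gg n^{-1/p}$.
- We prove the corresponding results for the Max-Margin loss of any discrete task. For the Crammer–Singer SVM, the limit is $\mathbb E\min\{1,2(1-\max_yq_y(x))\}$, where $q(x)$ is the conditional law of the label.

## 2 SUPPORT VECTORS AND MAIN RESULTS

We first define the machines and their support vectors, and then state the results.

### 2.1 Kernel Max-Margin Learning

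Let $(x_i,y_i)_{i\ge1}$ be independent draws from a distribution $\rho$ on $\mathcal X\times\mathcal Y$, where $\mathcal X=[0,1]^p$ and $|\mathcal Y|=k$. We assume throughout that the marginal $\rho_{\mathcal X}$ has a Lebesgue density $h$. We write $q(x)\in\Delta$ for the conditional law of the label, where $\Delta$ is the simplex over $\mathcal Y$.

Let $\mathcal H_\sigma$ be the reproducing kernel Hilbert space on $\mathbb R^p$ of $K_\sigma(x,x')=\exp(-|x-x'|^2/2\sigma^2)$, with $0<\sigma\le1$. Bounded inputs and bounded bandwidths reduce to this case by rescaling.

**Binary output.** With labels $y_i=\pm1$, the SVM minimizes

$$\frac1n\sum_{i=1}^n(1-y_ig(x_i))_++\frac\lambda2\|g\|^2$$

over $g\in\mathcal H_\sigma$. The solution is $g=(\lambda n)^{-1}\sum_i\beta_iy_iK_\sigma(x_i,\cdot)$ with $\beta_i\in[0,1]$. The support vectors are the examples with $\beta_i>0$.

**Structured prediction.** Let $L:\mathcal Y^2\to\mathbb R_+$ vanish exactly on the diagonal, and let $\ell_-$ and $\ell_+$ be its smallest and largest off-diagonal values. The Max-Margin loss (Crammer and Singer, 2001; Taskar et al., 2004; Tsochantaridis et al., 2005) is

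$$S(v,y)=\max_{z\in\mathcal Y}\ L(y,z)+v_z-v_y .$$

The machine $f$ minimizes $\frac1n\sum_iS(f(x_i),y_i)+\lambda\|f\|^2$ over $\mathcal H_\sigma^k$, where $\|f\|^2=\sum_y\|f_y\|^2$. The optimality conditions give

$$f=\kappa\sum_{i=1}^n(e_{y_i}-\alpha_i)K_\sigma(x_i,\cdot),\qquad\kappa=\frac1{2\lambda n},\tag{2}$$

where $\alpha_i\in\Delta$ is supported on the maximizers of $z\mapsto L(y_i,z)+f_z(x_i)$. The inputs are almost surely distinct and the kernel is strictly positive definite, so the $\alpha_i$ are unique.

We denote by $N_n$ the number of *support vectors*, that is, of examples with $\alpha_i\ne e_{y_i}$. We denote by $M_n$ the number of *margin points*, that is, of examples such that

$$f_{y_i}(x_i)-f_z(x_i)=L(y_i,z)\quad\text{for some }z\neq y_i.$$

The binary SVM is the case of the 0-1 loss with $k=2$, $g=f_1-f_{-1}$ and $\beta_i=1-\alpha_{i,y_i}$.

**Related works on sparseness.** Steinwart (2003a) proved linear lower bounds on $N_n$. Steinwart (2003b) obtained the sharp lower bound $2R^\star$ and, for slowly decaying regularization, the matching upper bound. Bartlett and Tewari (2007) extended this analysis to other binary losses in the same slow regime; see also Bartlett et al. (2006). The use of analyticity to show that few points lie on the margin goes back to Schölkopf et al. (2000). We are not aware of an earlier proof of (1) for an explicit schedule or a shrinking bandwidth.

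It is known that Gaussian expansions of very large norm still have small capacity (Belkin, 2018). Zero counting has also been used to bound the support of nonparametric maximum likelihood estimators (Polyanskiy and Wu, 2020). An additional difficulty here is that the SVM tries to equal the margin value on whole regions, so we need to limit how well it can succeed.

### 2.2 Main Results

Define

$$\Lambda=\log\frac{\sigma^p}{\lambda},\qquad D=\Big(\frac{\sqrt\Lambda}{\sigma}+\frac{\Lambda}{\log(e+\sigma^2\Lambda)}\Big)^p .$$

The quantity $D$ plays the role of a number of degrees of freedom. We call a deterministic schedule $(\lambda_n,\sigma_n)$ **admissible** if $\Lambda_n\to\infty$ and $D_n=o(n)$. The main examples are:

- A fixed bandwidth, with $\lambda_n\to0$ and $\log(1/\lambda_n)=o(n^{1/p}\log n)$.
- $\sigma_n=n^{-a}$ and $\lambda_n=n^{-b}$, with $0\le a<1/p$ and $b>ap$.

We require one of the following two assumptions.

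**(A)** $n\sigma_n^{2p}\to\infty$.

**(B)** The density $h$ is bounded, and $q_y(x)>0$ for all $y$ and $\rho_{\mathcal X}$-almost every $x$.

Assumption (A) always holds for a fixed bandwidth. Our first result answers question (i).

**Theorem 2.1 (Twice the Bayes risk).** *For every admissible schedule, under (A) or (B), the binary SVM satisfies $N_n/n\to2R^\star$ in probability.*

**Beyond two outputs.** Let $U(q)$ be the set of non-negative $k\times k$ matrices whose row sums and column sums both equal $q$. Put

$$H(q)=\max_{Q\in U(q)}\langle L,Q\rangle .$$

Let $s_-(q)$ and $s_+(q)$ be the smallest and largest values of the off-diagonal mass $1-\operatorname{tr}Q$ among the maximizers.

**Theorem 2.2 (Support vectors of Max-Margin).** *For every admissible schedule, under (A) or (B), we have $M_n/n\to0$ in probability and*

$$\mathbb E\,s_-(q(x))-o_P(1)\ \le\ N_n/n\ \le\ \mathbb E\,s_+(q(x))+o_P(1).$$

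The two bounds coincide for a large family of tasks.

**Corollary 2.3 (Strict triangle inequality).** *Suppose in addition that $L(a,b)<L(a,y)+L(y,b)$ whenever $y\notin\{a,b\}$. Then, in probability,*

$$N_n/n\longrightarrow\mathbb E\min\big\{1,\ 2\big(1-\max_yq_y(x)\big)\big\}.$$

This covers the 0-1 loss for every $k$, and so it contains Theorem 2.1. The integrand is smaller than one exactly when some label has probability larger than $1/2$. This is the dominant label condition that appears in the consistency analysis of Liu (2007).

**Finite samples.** The next result bounds the number of margin points at a given sample size.

**Theorem 2.4 (Few margin points).** *Let $h$ be bounded, $\lambda\le\sigma^p$ and $n\ge2$. With probability at least $1-1/n$,*

$$M_n\le C\,J^p\log^{p+1}n,\qquad J=\frac1{\sigma^2}+\frac{\Lambda}{\log(e+\sigma^2\Lambda)},$$

*where $C$ depends only on $p$, $k$, $L$ and $\|h\|_\infty$.*

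In particular, for a fixed kernel and polynomial regularization, all but $O(\log^{2p+1}n)$ of the binary coefficients $\beta_i$ equal exactly $0$ or $1$.

**The end of the range.** We now show what happens at the first order of regularization that is not admissible.

**Theorem 2.5 (Interpolation threshold).** *Let $\sigma=1$, let $x$ be uniform on $\mathcal X$, and let $y$ be an independent fair sign. There is a constant $C_p$ with the following property. If $\log(1/\lambda_n)\ge C_pn^{1/p}\log n$, then with probability tending to one the SVM has zero training loss and $M_n\ge N_n\ge n/5$. If $p=1$, then also $N_n\le0.95\,n$ with probability tending to one, although $2R^\star=1$.*

Thus the order $n^{1/p}\log n$ is sharp for $M_n=o_P(n)$ in every dimension, and sharp for (1) in dimension one. Our last result covers the usual binary SVM with an intercept.

**Proposition 2.6 (Intercept).** *Under (A), Theorem 2.1 also holds with an unpenalized intercept, provided that no constant classifier is Bayes optimal.*

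## 3 BACKGROUND AND PRELIMINARY RESULTS

Constants denoted by $C$ may change from line to line. They depend only on $p$, $k$, $L$ and, when it is assumed finite, $\|h\|_\infty$.

### 3.1 Background

**Couplings.** Nowak-Vila et al. (2022, Prop. 3.4) showed that $H(q)$ is the Bayes risk of the Max-Margin loss:

$$\min_{v\in\mathbb R^k}\ \sum_yq_yS(v,y)=H(q).\tag{3}$$

We will show that the dual variables of the trained machine approach the couplings that attain $H(q)$.

**Uniform deviations.** Let $\mathcal F$ be a $d$-dimensional linear space of measurable functions on $\mathcal X$. Consider the subsets $A$ of $\mathcal X\times\mathcal Y$ given by a fixed Boolean formula, of size depending only on $k$, in sets of the form $\{P(x)>0\}$ with $P\in\mathcal F$ and $\{y=z\}$. They form a class of VC dimension at most $Cd$. Writing $\rho_n$ for the empirical law, with probability at least $1-1/n$ all of them satisfy

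$$|\rho_n(A)-\rho(A)|\le C\sqrt{\frac{d+\log n}{n}},\qquad\rho_n(A)\le2\rho(A)+\frac{Cd\log n}{n}.\tag{4}$$

See Boucheron et al. (2005, Secs. 3 and 5).

**Polynomials.** We use three classical facts.

- *Remez inequality* (Brudnyi and Ganzburg, 1973). If a real polynomial of degree at most $m$ is bounded in absolute value by $\delta$ on a fraction $\varepsilon$ of the volume of a cube, then it is bounded by $\delta(4p/\varepsilon)^m$ on the whole cube.
- *Bernstein's growth inequality.* A polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]^p$ is bounded by $(2a+1)^{pm}$ on the complex polydisc of radius $a\ge1$.
- *Cauchy's estimate.* If an entire function is bounded by $B$ on a polydisc of radius $s$, then its Taylor polynomial of degree $m$ at the center has error at most $B(r/s)^m$ on the concentric polydisc of radius $r\le s/2$.

### 3.2 Preliminary Results

Let $\widehat R=\frac1n\sum_iS(f(x_i),y_i)$ be the training loss. Define a probability measure on triples $(x,y,z)\in\mathcal X\times\mathcal Y\times\mathcal Y$ by

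$$\mu_n=\frac1n\sum_i\delta_{(x_i,y_i)}\otimes\alpha_i .$$

**Proposition 3.1 (Dual identities).** *We have $\lambda\|f\|^2\le\ell_+$ and*

$$\int L(y,z)\,d\mu_n=\widehat R+2\lambda\|f\|^2,\qquad0\le\frac{N_n}n-\mu_n(y\ne z)\le\frac{M_n}n .$$

*Proof.* The norm bound follows by comparison with the zero function. Since $\alpha_i$ is supported on maximizers,

$$S(f(x_i),y_i)=\sum_z\alpha_{i,z}L(y_i,z)-\langle e_{y_i}-\alpha_i,f(x_i)\rangle .$$

By (2), the last inner product averages to $2\lambda\|f\|^2$, which gives the identity.

Example $i$ contributes $1(\alpha_{i,y_i}<1)$ to $N_n$ and $1-\alpha_{i,y_i}$ to $n\mu_n(y\neq z)$. These differ only if $0<\alpha_{i,y_i}<1$. In that case $y_i$ and another label are both maximizers, so $i$ is a margin point. ∎

The analysis is organized around the following property. It asks for a low-dimensional approximation of $f$ that is accurate enough to tell $f$ apart from the margin at most inputs.

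**Definition 3.2 (Resolution).** The machine is *resolved* along a sequence of sample sizes if the following holds for every $\varepsilon\in(0,1)$. There are deterministic linear spaces $\mathcal F_n$ containing the constants, with $\dim\mathcal F_n\le\varepsilon n$ for large $n$. With probability tending to one, there exist $G\subseteq\mathcal X$, $P\in\mathcal F_n^k$ and $\delta\le\varepsilon$ such that:

1. $1_G\in\mathcal F_n$ and $\rho_{\mathcal X}(G)\ge1-\varepsilon$;
2. $|f_y-P_y|\le\delta$ on $G$ for all $y$;
3. for all $y\ne z$, the band $B_{yz}=\{x\in G:|P_y(x)-P_z(x)-L(y,z)|\le2\delta\}$ satisfies $\rho_{\mathcal X}(B_{yz})\le\varepsilon$.

**Proposition 3.3.** *If the machine is resolved, then $M_n/n\to0$ in probability and $\widehat R\ge\mathbb EH(q(x))-o_P(1)$.*

*Proof.* Every margin point lies in $G^c$ or in a band. By (4), $M_n/n\le C\sqrt\varepsilon$ with probability tending to one.

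For the second claim, set $\bar v_z=\max(v_z,\max_av_a-\ell_+)$ and $\bar S(v,y)=S(\bar v,y)$. A coordinate that has been raised satisfies $L(y,z)+\bar v_z\le\max_av_a$, so it does not change $\max_z(L(y,z)+v_z)$. Hence $0\le\bar S\le\min(S,2\ell_+)$, and

$$\bar S(v,y)=\max_z\ \min\Big\{L(y,z)+v_z-v_y,\ \min_a\big(L(y,z)+v_z-v_a+\ell_+\big)\Big\}.$$

This formula shows that (4) applies to the sets $\{\bar S(P(x),y)>t\}$. Integrating over $t\in[0,2\ell_+]$ and using (3),

$$\frac1n\sum_i\bar S(P(x_i),y_i)\ \ge\ \int\bar S(P(x),y)\,d\rho-C\sqrt\varepsilon\ \ge\ \mathbb EH(q(x))-C\sqrt\varepsilon .$$

On $G$ we have $S(f(x),y)\ge\bar S(P(x),y)-2\delta$. The set $G^c$ contains at most $C\sqrt\varepsilon\,n$ examples, and there $S\ge0$ and $\bar S\le2\ell_+$. Therefore $\widehat R\ge\mathbb EH(q(x))-C\sqrt\varepsilon$. Since $\varepsilon$ is arbitrary, both claims follow. ∎

## 4 SPARSENESS ANALYSIS

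We establish resolution by two different arguments, depending on the bandwidth. Both use the coordinates $u=x/\sigma$, in which the inputs lie in $[0,R]^p$ with $R=1/\sigma$. For a pair $y\ne z$, Eq. (2) gives

$$\Phi(u):=f_y-f_z-L(y,z)=\sum_ia_ie^{-|u-u_i|^2/2}-c,\qquad|a_i|\le2\kappa,\quad c\ge\ell_- .\tag{5}$$

We need to show that $\Phi$ cannot be too close to zero on a large set.

### 4.1 Analysis of Wide Kernels

When $R$ is small, the obstruction is analytic. After multiplication by $e^{|u|^2/2}$, the derivative of order $2j$ of the sum in (5) grows at most like $R^{2j}/\lambda$, while that of the constant term grows at least like $j!$. For $j$ of order $J$, the constant term dominates everywhere.

**Proposition 4.1.** *Let $\lambda\le\sigma^p$. For every sample and every integer $b\ge e^{p+2}$, there are polynomials $P_y$ of degree at most $CbJ$ and a number $\delta\le\ell_-e^{-b}$ such that $|f_y-P_y|\le\delta$ on $\mathcal X$. With $G=\mathcal X$, each band $B_{yz}$ has Lebesgue measure at most $Ce^{-b/2}$.*

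The proof is in Appendix A. For an admissible schedule, (A) gives $J^p=o(n)$. Taking $b$ large and fixed, and using that $\rho_{\mathcal X}$ is absolutely continuous, we conclude that the machine is resolved.

*Proof of Theorem 2.4.* Take $b=\lceil2\log n+e^{p+2}\rceil$. Each band has mass at most $C/n$, and the polynomials lie in a fixed space of dimension at most $(CJ\log n)^p$. All margin points lie in the bands, so the second inequality in (4) gives the result. ∎

### 4.2 Analysis of Narrow Kernels

When $n\sigma^{2p}$ is bounded, the space in Proposition 4.1 is too large to be useful. The obstruction now comes from the irregularity of the sample. If $\Phi$ is close to zero, then every example labeled $z$ violates its margin, which forces $a_i\le-\kappa$. A large cube contains such an example with unusually few neighbors, and the bounded coefficients of these neighbors cannot cancel it.

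**Proposition 4.2.** *Under (B), the machine is resolved along every admissible schedule for which $n\sigma_n^{2p}$ is bounded.*

The proof is in Appendix B.

### 4.3 The Limiting Coupling

*Proof of Theorem 2.2.* Every subsequence has a further subsequence on which $n\sigma_n^{2p}$ either diverges or stays bounded. The second case is excluded by (A), so it occurs only under (B). By Propositions 4.1 and 4.2, the machine is resolved in both cases. The two conclusions of Proposition 3.3 therefore hold along the whole sequence.

It remains to show that every subsequence has a further one along which the bounds on $N_n/n$ hold almost surely. Choose it so that, almost surely,

$$M_n/n\to0,\qquad\liminf\widehat R\ge\mathbb EH(q(x)),\qquad\rho_n\to\rho\ \text{weakly}.$$

Fix such an outcome. Let $\mu$ be any weak limit point of $\mu_n$ on the compact space $\mathcal X\times\mathcal Y\times\mathcal Y$.

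*The limit is a coupling.* The $(x,y)$-marginal of $\mu$ is $\rho$. The squared norm of $\varphi$ in $\mathcal H_\sigma$ is a constant multiple of $\sigma^{-p}\int|\hat\varphi(\xi)|^2e^{\sigma^2|\xi|^2/2}d\xi$, so $\|\varphi\|_{\mathcal H_\sigma}\le\sigma^{-p/2}\|\varphi\|_{\mathcal H_1}$. For $\varphi\in\mathcal H_1$ and $z\in\mathcal Y$, Eq. (2) gives

$$\Big|\frac1n\sum_i(e_{y_i}-\alpha_i)_z\,\varphi(x_i)\Big|=2\lambda\,|\langle f_z,\varphi\rangle_{\mathcal H_\sigma}|\le2\sqrt{\ell_+}\,e^{-\Lambda/2}\|\varphi\|_{\mathcal H_1}\longrightarrow0 .$$

Since $\mathcal H_1$ is dense in $C(\mathcal X)$, the $(x,z)$-marginal of $\mu$ is also $\rho$. Hence the conditional law $Q(x)$ of $(y,z)$ given $x$ belongs to $U(q(x))$ almost everywhere.

*The coupling is optimal.* Proposition 3.1 gives

$$\mathbb E\langle L,Q(x)\rangle\ge\liminf\widehat R\ge\mathbb EH(q(x)).$$

As $\langle L,Q(x)\rangle\le H(q(x))$, equality holds almost everywhere. Thus $\mu(y\ne z)$ lies between $\mathbb Es_-(q(x))$ and $\mathbb Es_+(q(x))$. Finally, Proposition 3.1 gives $N_n/n-\mu_n(y\ne z)\to0$. ∎

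*Proof of Corollary 2.3.* Every $Q\in U(q)$ satisfies $Q_{yy}\ge2q_y-1$. In particular, $\operatorname{tr}Q=0$ implies $\max_yq_y\le1/2$.

Now let $Q$ be optimal with $Q_{yy}>0$. Suppose that $Q_{ab}>0$ for some $a,b\ne y$. Moving equal mass from $(y,y)$ and $(a,b)$ to $(a,y)$ and $(y,b)$ preserves the marginals and increases the objective, a contradiction. Hence $Q$ is supported on row $y$ and column $y$. This is the coupling that Nowak-Vila et al. (2022) construct for a dominant label, and it has $\operatorname{tr}Q=2q_y-1>0$.

In both cases $\operatorname{tr}Q=(2\max_yq_y-1)_+$, so $s_-(q)=s_+(q)=\min\{1,2(1-\max_yq_y)\}$. ∎

## 5 CONCLUSION AND FUTURE DIRECTIONS

We have shown that the fraction of support vectors of the Gaussian SVM converges to twice the Bayes risk for an explicit range of parameters. For a fixed kernel, this range extends up to the order at which interpolation occurs. For general Max-Margin machines, the same analysis counts the support vectors through optimal self-couplings.

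Three questions remain. First, for $p\ge2$ we have shown that $M_n=o_P(n)$ fails at the interpolation threshold, but not that (1) does. Second, we do not know whether the positivity in (B) can be removed. Third, for the Hamming loss and for tree distances $s_-$ and $s_+$ can differ, and it would be interesting to know which optimal coupling the machine selects.

# Supplementary Material

**Outline.** Appendix A treats wide kernels and the intercept. Appendix B treats narrow kernels. Appendix C proves the interpolation threshold.

## A RESULTS ON WIDE KERNELS

We start with a classical sublevel estimate (see Carbery et al., 1999), whose short proof we include.

**Lemma A.1.** *If a smooth function satisfies $F^{(d)}\ge a>0$ on a compact interval, then the set $\{|F|\le\eta\}$ has length at most $2d(\eta/a)^{1/d}$.*

*Proof.* Let $\ell>0$ be the length of this set. It contains points $t_0<\dots<t_d$ with $|t_i-t_{i'}|\ge|i-i'|\ell/d$. By the mean value theorem for divided differences,

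$$\frac a{d!}\le\sum_{i=0}^d\frac{F(t_i)}{\prod_{i'\ne i}(t_i-t_{i'})}\le\eta\Big(\frac d\ell\Big)^d\sum_{i=0}^d\frac1{i!(d-i)!}=\frac{\eta}{d!}\Big(\frac{2d}{\ell}\Big)^d.\qquad∎$$

### A.1 Proof of Proposition 4.1

**First part: the order of the derivative.** Let $j=\lceil C_0J\rceil$ and $\tau=\Lambda/R^2$. Since $\log(e+\tau)\le\sqrt{e+\tau}$,

$$J/R^2=1+\frac{\tau}{\log(e+\tau)}\ge\sqrt{(e+\tau)/e}.$$

For $C_0\ge e^{3/2}$, it follows that

$$j\log\frac{j}{eR^2}\ge\frac{C_0}2J\log(e+\tau)\ge\frac{C_0}2(R^2+\Lambda).$$

We have $\log(1/\lambda)=\Lambda+p\log R$ and $R\ge1$. A large enough constant $C_0$ therefore ensures

$$\Big(\frac j{eR^2}\Big)^j\ge\frac2{\lambda\ell_-}.\tag{6}$$

Put $t=\sqrt j/R\ge1$. By (6), $1/\lambda\le\ell_-t^{2j}$.

**Second part: sublevel sets.** With $\Phi$ as in (5), let

$$F(u)=-e^{|u|^2/2}\Phi(u)=ce^{|u|^2/2}-\sum_ia_ie^{\langle u,u_i\rangle-|u_i|^2/2}.$$

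We differentiate $2j$ times in the first coordinate. For a standard normal variable $Z$ and $w\in\mathbb R$,

$$\frac{d^{2j}}{dw^{2j}}e^{w^2/2}=e^{w^2/2}\,\mathbb E(w+Z)^{2j}\ge e^{w^2/2}(2j-1)!!\ge e^{w^2/2}(j/e)^j .$$

Moreover, $\sum_i|a_i|\le1/\lambda$ and $\langle u,u_i\rangle-|u_i|^2/2\le|u|^2/2$. Using (6),

$$\partial_1^{2j}F(u)\ge e^{|u|^2/2}\Big(c\,(j/e)^j-\frac{R^{2j}}\lambda\Big)\ge\frac{\ell_-}2(j/e)^j .$$

On $[0,R]^p$, the inequality $|\Phi|\le\eta$ implies $|F|\le\eta e^{pR^2/2}\le\eta e^{pj/2}$. We apply Lemma A.1 with $d=2j$ on each segment parallel to the first axis, and integrate over the other coordinates:

$$\frac{\operatorname{vol}\{u\in[0,R]^p:|\Phi(u)|\le\eta\}}{R^p}\le C\,t\,(\eta/\ell_-)^{1/(2j)}.\tag{7}$$

**Third part: approximation.** Each $f_y$ extends to an entire function of $u$ bounded by $\lambda^{-1}e^{|\operatorname{Im}u|^2/2}$. Let $P_y$ be its Taylor polynomial at the origin of degree $m=bj$. Cauchy's estimate with radii $R$ and $\sqrt m$ bounds the error on $[0,R]^p$ by

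$$\ell_-t^{2j}\Big(\frac{e^{p/2}}{t\sqrt b}\Big)^{m}\ \le\ \delta:=\ell_-t^{2j}(et)^{-bj}\ \le\ \ell_-e^{-b}.\tag{8}$$

The band $B_{yz}$ is contained in $\{|\Phi|\le4\delta\}$. By (7), its Lebesgue measure in the original coordinates is at most $Ct^2(et)^{-b/2}\le Ce^{-b/2}$. ∎

### A.2 Proof of Proposition 2.6

With an intercept $\theta\in\mathbb R^2$, the scores are $f+\theta$. The representation (2) is unchanged, and in addition $\sum_i(e_{y_i}-\alpha_i)=0$. Consequently, Propositions 3.1 and 3.3 and the argument of Section 4.3 hold with $f+\theta$ as the scores. Only resolution needs a new proof.

The step of Section 4.3 showing that limit points of $\mu_n$ are couplings does not use resolution. Together with Proposition 3.1, it gives $\limsup\widehat R\le\mathbb EH(q(x))=2R^\star$ almost surely.

Fix $\varepsilon\in(0,1)$ and an integer $b\ge(8pe^{p/2}/\varepsilon)^2$. Add $\theta$ to the Taylor polynomials of Section A.1. By the first expression in (8), their error is at most $\delta'=(e^{p/2}/\sqrt b)^m$, where $m=bj\to\infty$ and $m^p=o(n)$.

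Suppose that a band $B_{yz}$, defined with $\delta'$, has Lebesgue measure at least $\varepsilon$. The Remez inequality then gives, on all of $\mathcal X$,

$$|f_y+\theta_y-f_z-\theta_z-1|\le4\delta'(4p/\varepsilon)^m\le4\cdot2^{-m}.$$

Hence $\widehat R$ is within $o(1)$ of twice the empirical frequency of the label $z$. The probability of $z$ is the risk of the constant classifier $y$, which exceeds $R^\star$ by assumption. This is impossible for large $n$. So all bands eventually have Lebesgue measure below $\varepsilon$, and the machine is resolved. ∎

## B RESULTS ON NARROW KERNELS

We prove Proposition 4.2. Let $W=\sigma n^{1/p}$. Admissibility gives $\Lambda=o(W^2)$, and hence $W\to\infty$. Since $n\sigma^{2p}$ is bounded, so is $W/R$.

Fix a large constant $T\ge256$ with $T\ge\sup_nW/R$, and put

$$r=W/T\le R,\qquad m=\lceil\sqrt T\,r^2\rceil,\qquad s=\sqrt m .$$

For large $n$ we have $T^{1/4}r\le s\le W$. Cover $[0,R]^p$ by a grid of $\lceil R/r\rceil^p$ disjoint cubes of side $r$. Let $\mathcal F_n$ consist of the functions that are polynomials of degree at most $m$ on each cube. Since $RW=n^{1/p}$, for large $n$

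$$\dim\mathcal F_n\le(2R/r)^p\big(2\sqrt T\,r^2\big)^p=4^pT^{-p/2}\,n.\tag{9}$$

As in Ingham (1936), we will isolate one coefficient of an exponential sum with a band-limited kernel. We use the Fejér kernel

$$\phi(u)=\prod_{l=1}^p\Big(\frac{\sin(ru_l/2)}{ru_l/2}\Big)^2=\int e^{-\mathrm i\langle\xi,u\rangle}d\nu(\xi),$$

where $\nu$ is a probability measure on $[-r,r]^p$. We call example $i$ *isolated* if $\sum_{i'\ne i}\phi(u_{i'}-u_i)\le1/4$.

For a grid cube $V$, let $V^+$ be the concentric cube of half-side $s$. We call $V$ *good* if:

(a) $\sum_i\exp(-\operatorname{dist}(u_i,V^+)^2/2)\le W^{3p}$;

(b) $V$ contains an isolated example of every label.

Let $G$ be the set of $x\in\mathcal X$ such that $x/\sigma$ lies in a good cube.

### B.1 Most Cubes Are Good

**Lemma B.1.** *For fixed $T$, $\rho_{\mathcal X}(G)\to1$ in probability.*

*Proof.* The sum in (a) has expectation at most $\|h\|_\infty W^p(2s+\sqrt{2\pi})^p\le CW^{2p}$. By Markov's inequality, (a) fails with probability $O(W^{-p})$, uniformly over the cubes.

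For (b), fix a label $z$. Let $x$ be a Lebesgue point of all the functions $hq_y$, with $h(x)q_z(x)>0$. By (B), $\rho_{\mathcal X}$-almost every $x$ is of this kind.

We use the local coordinates $w=n^{1/p}(x'-x)$. In these coordinates the sample has intensity at most $\|h\|_\infty$, and $\phi$ becomes

$$\psi(w)=\prod_l\Big(\frac{\sin(w_l/2T)}{w_l/2T}\Big)^2,$$

which is integrable and does not depend on $n$.

Fix $I$ disjoint boxes of side $2a+1$ in these coordinates. Call a box a *candidate* if it contains exactly one example, and this example has label $z$ and lies in the central unit box. Let $Z$ be the number of candidates. The counts of examples in disjoint boxes and with given labels converge to independent Poisson variables. Hence $Z$ converges in law to a binomial variable with parameters $I$ and

$$\gamma=h(x)q_z(x)\exp\big(-h(x)(2a+1)^p\big)>0 .$$

Condition on a given box being a candidate, and on the position of its example. The other examples are independent draws conditioned to avoid the box. For large $n$, their expected contribution to the isolation sum is therefore at most

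$$\zeta(a)=2\|h\|_\infty\int_{|w|_\infty\ge a}\psi(w)\,dw .$$

Let $Z'$ be the number of candidates whose example is not isolated. By Markov's inequality, $\limsup_n\mathbb EZ'\le4\zeta(a)I\gamma$. Comparing both $Z$ and $Z'$ with $I\gamma/2$, the inequalities of Chebyshev and Markov give

$$\limsup_n\mathbb P(Z\le Z')\le\frac4{I\gamma}+8\zeta(a).$$

The right-hand side can be made arbitrarily small by choosing first $a$ and then $I$.

Let $\pi_n(x,A)$ be the probability that no isolated example of label $z$ has $|w|_\infty\le A$. We have shown that $\lim_{A\to\infty}\limsup_n\pi_n(x,A)=0$ for $\rho_{\mathcal X}$-almost every $x$.

In the local coordinates, the grid cubes have side $W^2/T\to\infty$. For fixed $A$, the inputs within distance $A$ of the boundary of their cube thus have mass $o(1)$. The expected mass of the cubes without an isolated example of label $z$ is then at most

$$\int\pi_n(x,A)\,d\rho_{\mathcal X}(x)+o(1).$$

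We let $n\to\infty$ using the reverse Fatou lemma, and then $A\to\infty$ using dominated convergence. Summing over the labels gives $\mathbb E\rho_{\mathcal X}(G^c)\to0$. ∎

### B.2 Isolated Examples Prevent Flatness

For a grid cube $V$, let $V_{\mathbb C}$ be the concentric complex polydisc of radius $2r$.

**Lemma B.2.** *If $V$ is good, then for every pair $y\ne z$ the entire extension of the function $\Phi$ in (5) satisfies*

$$\sup_{V_{\mathbb C}}|\Phi|\ge\min(\ell_-,\kappa/2).$$

*Proof.* Let $i$ be an isolated example in $V$ with label $z$. If $\Phi(u_i)\le-c$, the claim holds.

Otherwise $f_y(x_i)>f_z(x_i)$. Then $z$ does not maximize $L(z,\cdot)+f(x_i)$, so $\alpha_{i,z}=0$. By (2),

$$a_i=-\kappa(1+\alpha_{i,y})\le-\kappa .$$

Evaluating (5) at $u_i+\mathrm i\xi$ and integrating in $\xi$, we obtain

$$\int e^{-|\xi|^2/2}\Phi(u_i+\mathrm i\xi)\,d\nu(\xi)=\sum_{i'}a_{i'}e^{-|u_i-u_{i'}|^2/2}\phi(u_i-u_{i'})-c\int e^{-|\xi|^2/2}d\nu(\xi).$$

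The term $i'=i$ is at most $-\kappa$. By isolation, the other terms of the sum add up to at most $2\kappa/4$. The last term is negative. The integral is therefore at most $-\kappa/2$. Since $u_i+\mathrm i\xi\in V_{\mathbb C}$ on the support of $\nu$, the claim follows. ∎

### B.3 Proof of Proposition 4.2

On a good cube $V$, let $P_y$ be the Taylor polynomial of degree $m$ of $f_y$ at the center of $V$. On the other cubes, set $P_y=0$.

By (2) and (a), $|f_y|\le\kappa W^{3p}e^{pm/2}$ on the polydisc of radius $s$ around the center of a good cube. Since $2r/s\le2T^{-1/4}\le1/2$, Cauchy's estimate gives

$$|f_y-P_y|\le\delta:=\kappa W^{3p}\big(2e^{p/2}T^{-1/4}\big)^m\quad\text{on }V_{\mathbb C}.$$

Put $\varepsilon_T=16p\,9^pe^{p/2}T^{-1/4}$, and take $T$ large enough that $\varepsilon_T<1$. We have $\kappa=e^\Lambda/(2W^p)$, and both $\Lambda$ and $\log W$ are $o(m)$. In particular, $\delta\to0$.

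Suppose that $\Pi=P_y-P_z-L(y,z)$ satisfies $|\Pi|\le2\delta$ on a fraction $\varepsilon_T$ of the volume of a good cube $V$. The radius of $V_{\mathbb C}$ is four times the half-side of $V$. The Remez and Bernstein inequalities therefore give

$$\sup_{V_{\mathbb C}}|\Phi|\le2\delta+2\delta\Big(\frac{4p\,9^p}{\varepsilon_T}\Big)^m\le4\kappa W^{3p}2^{-m}.$$

For large $n$, this is smaller than both $\ell_-$ and $\kappa/2$, which contradicts Lemma B.2.

Each band thus occupies less than a fraction $\varepsilon_T$ of every good cube. In the original coordinates the grid has volume at most $2^p$, so $\rho_{\mathcal X}(B_{yz})\le2^p\|h\|_\infty\varepsilon_T$. Given $\varepsilon$, choose $T$ so that this bound and the factor $4^pT^{-p/2}$ in (9) are both below $\varepsilon$. Together with Lemma B.1, this verifies Definition 3.2. ∎

## C PROOF OF THE INTERPOLATION THRESHOLD

We prove Theorem 2.5. The functions $x^\omega e^{-|x|^2/2}/\sqrt{\omega!}$, for $\omega\in\mathbb N^p$, form an orthonormal basis of $\mathcal H_1$ (Steinwart and Christmann, 2008, Sec. 4.4). By Bernstein's growth inequality and Cauchy's formula, a polynomial $P$ of degree at most $m$ has coefficients bounded by $C^m\sup_{\mathcal X}|P|$. Hence

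$$\|Pe^{-|\cdot|^2/2}\|\le C^m\sqrt{m!}\,\sup_{\mathcal X}|P|.\tag{10}$$

Let $g_\infty$ be the function of smallest norm with $y_ig_\infty(x_i)\ge1$ for all $i$. It has the form $g_\infty=\sum_ib_iy_iK_1(x_i,\cdot)$, where $b_i\ge0$, $\sum_ib_i=\|g_\infty\|^2$, and $y_ig_\infty(x_i)=1$ whenever $b_i>0$. If $\lambda n\|g_\infty\|^2\le1$, then $g_\infty$ satisfies the optimality conditions of the SVM, so $g=g_\infty$.

**First part: the machine interpolates.** Let $m=\lceil pn^{1/p}\rceil$, so that the polynomials of degree at most $m$ form a space of dimension at least $n$. For each $i$, choose such a polynomial $P_i$ that vanishes at the other $n-1$ inputs, depends only on them, and has $\sup_{\mathcal X}|P_i|=1$.

Since $x_i$ is uniform and independent of $P_i$, the Remez inequality gives $|P_i(x_i)|\ge\frac12(4pn^2)^{-m}$ with probability at least $1-n^{-2}$. The function

$$e^{-|x|^2/2}\sum_iy_i\,e^{|x_i|^2/2}\,\frac{P_i(x)}{P_i(x_i)}$$

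interpolates the labels. By (10) and a union bound, $\log\|g_\infty\|\le Cn^{1/p}\log n$ with probability at least $1-1/n$. For $C_p$ large enough, $g=g_\infty$ on this event. The training loss is then zero, and every support vector is a margin point.

**Second part: the lower bound.** Given the inputs, the indices and labels of the support vectors determine $g_\infty$, and hence all the labels. The number of labelings with at most $n/5$ support vectors is therefore at most

$$\sum_{l\le n/5}\binom nl2^l\le2^{0.93n}.$$

So $N_n\ge n/5$ with probability tending to one.

**Third part: the upper bound for $p=1$.** With probability tending to one, the labels change sign in at most $0.55n$ of the gaps between consecutive inputs. Let $P=\pm\prod_l(x-t_l)$, where the $t_l$ are the midpoints of these gaps and the sign is chosen so that $y_iP(x_i)>0$ for all $i$.

The distance from $x_i$ to the midpoint of a gap is at least half its distance to the far endpoint of that gap. Distinct gaps have distinct far endpoints, so

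$$|P(x_i)|\ge\prod_{i'\ne i}\frac{|x_i-x_{i'}|}2 .$$

For every $x\in[0,1]$ we have $\mathbb E\,(|x-x_1|/2)^{-1/2}\le4$. By Markov's inequality and a union bound, $\min_i|P(x_i)|\ge25^{-n}$ with probability at least $1-n(4/5)^n$. Rescaling $Pe^{-x^2/2}$ and applying (10), we obtain

$$\|g_\infty\|\le C^nn^{0.275n}.$$

Let $d=\lceil0.6n\rceil$, and let $E$ be the span of the first $d$ basis functions. On $[0,1]$, the orthogonal projection of $g_\infty$ onto $E$ differs from $g_\infty$ by at most

$$\|g_\infty\|\Big(\sum_{l\ge d}\frac1{l!}\Big)^{1/2}\le C^nn^{-0.025n}\le\frac1{2n}$$

for large $n$. If $N_n>0.95n$, there is therefore a set $I$ of $\lceil0.95n\rceil$ indices such that $(y_i)_{i\in I}$ is within sup-distance $1/(2n)$ of the subspace

$$E_I=\{(\varphi(x_i))_{i\in I}:\varphi\in E\}.$$

At most $2^d$ sign vectors are this close to $E_I$. To see this, take a basis of $E_I$ and choose $\dim E_I\le d$ coordinates whose minor has the largest absolute value. By Cramer's rule, every other coordinate is, on $E_I$, a combination of these with coefficients in $[-1,1]$. Two sign vectors within $1/(2n)$ of $E_I$ that agree on the chosen coordinates thus differ by at most $(d+1)/n<2$ in every coordinate, so they are equal.

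The labels are independent of the inputs. A union bound over $I$ shows that such a set exists with probability at most

$$\binom n{\lfloor0.05n\rfloor}2^{d-0.95n}\le2^{1-0.06n}.$$

Hence $N_n\le0.95n$ with probability tending to one. ∎
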